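# PAC Identifiability from a Single Exponential Moment

Claude

*Autonomous unpublished manuscript*

**Abstract**

London showed that the server of a federated recommender system can learn a client's private model, even when the client adds noise to its updates. We give a shorter, self-contained proof. Writing the attack's failure as one scalar event, we bound it by one exponential moment. The argument needs neither Hoeffding's comparison theorem for sampling without replacement nor separate tail bounds for the labels and the noise. It yields all three of London's theorems under the original assumptions, and it improves the two that involve noise.

## 1 Introduction

Federated learning [10] trains a shared model without collecting its users' data. In personalized systems, part of the model also stays on each device. A recommender, for instance, may share its item vectors while every client keeps its own user vector. That vector summarizes the user's tastes, so it matters whether the shared updates give it away.

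London [9] proved that they do. A server that repeatedly sends all-zero item vectors, and adds up the replies, obtains a vector that makes nearly the same predictions as the client's. The main result, Theorem 2 of [9], bounds the number of interactions needed when the client samples random batches and adds Gaussian noise. Two companion theorems cover noiseless messages and full passes over the data.

The original proof requires the average label to clear a threshold, requires every projection of the noise to stay inside a matching interval, and divides the failure probability between these requirements. For the labels, it imports Hoeffding's inequality together with the theorem that compares sampling with and without replacement [7, Theorem 4].

We keep the attack and simplify its analysis in two ways. First, dividing each estimated score by the true score shows that the attack can fail only if $Y+Z\ge 0$. Here $Y$ is the sum of the sampled labels and $Z$ is the largest relative noise. These variables are independent, so

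$$\Pr\{\text{failure}\}\le \mathbb E e^{\lambda Y}\,\mathbb E e^{\lambda Z}\qquad(\lambda>0).$$

Second, the only property of the batches that we need is that any $m$ specified draws are all liked with probability at most $p^m$, where $p$ is the fraction of liked items. This handles all batches at once and replaces the comparison theorem.

**Note.** *Complete proofs are in Appendix A. The only probabilistic inequalities they take for granted are Markov's and Jensen's.*

### 1.1 Related Work

The model, the attack, the decomposition of the estimate into signal and noise, and the restriction to items of large margin are all London's [9]. We know of no other proof of these theorems. Kanani et al. [8] later used the same privacy notion to study personalization by fine-tuning. Leakage from federated matrix factorization has also been examined by Chai et al. [2] and Gao et al. [6].

Our probabilistic devices are classical. Expanding a product of indicators to handle sampling without replacement is Chvátal's idea [4]. Panconesi and Srinivasan [12] prove Chernoff bounds for negatively correlated indicators in general, and Mulzer [11] surveys such arguments. We also use, and reprove, the two-point case of Hoeffding's lemma [7]. Controlling a maximum by Jensen's inequality and a sum of exponential moments is standard [1, Section 2.5]. Combining Chernoff's method [3] with a fractional power of such a sum follows Gallager [5]. Our contribution is the resulting analysis of London's attack.

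## 2 Identifying a Local Model

We use the setting of [9] and fix one client throughout. The global model consists of item vectors $\mathbf v_1,\dots,\mathbf v_I\in\mathbb R^k$. The client has a local model $\mathbf u\in\mathbb R^k$ and predicts $\operatorname{sgn}(\mathbf u\cdot\mathbf v_i)$ for item $i$. It holds labels $y_i\in\{\pm1\}$ for a fixed set $\mathcal S$ of $N$ items. An item is *liked* if $y_i=1$.

**Assumption 1.** The fraction $p$ of liked items in $\mathcal S$ lies in $(0,1/2)$. We write $\gamma\triangleq1-2p$.

**Assumption 2.** The loss on item $i$ is $\ell(y_i\,\mathbf u\cdot\mathbf v_i)$, where $\ell'(0)\ne0$.

The *error* of an estimate $\hat{\mathbf u}$ is the fraction of the $I$ items for which $\operatorname{sgn}(\hat{\mathbf u}\cdot\mathbf v_i)\ne\operatorname{sgn}(\mathbf u\cdot\mathbf v_i)$. It is measured against the local model as it stands after the interactions.

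**Definition 1** ([9]). The client is *PAC identifiable* if, for all $\epsilon,\delta\in(0,1)$, the server can use $T=\operatorname{poly}(\epsilon^{-1},\delta^{-1})$ interactions to produce an estimate whose error is at most $\epsilon$ with probability at least $1-\delta$.

As in [9], $T$ may also depend on the parameters of the client and the protocol.

## 3 Protocols and Guarantees

We consider the three client protocols of [9] in turn.

### 3.1 The Basic Protocol and Attack

In one interaction, the server supplies item vectors of its choice and the client trains on them with step size $\alpha>0$.

> **Protocol 1** (Client). Receive item vectors $\mathbf w_1,\dots,\mathbf w_I$ and a step count $R$. In each of $R$ steps, draw a fresh uniformly random batch $\mathcal B\subseteq\mathcal S$ of $B$ distinct items, and simultaneously update
> $$\begin{aligned}\mathbf w_i&\leftarrow\mathbf w_i-\alpha\,\ell'(y_i\,\mathbf u\cdot\mathbf w_i)\,y_i\,\mathbf u\qquad(i\in\mathcal B),\\ \mathbf u&\leftarrow\mathbf u-\frac{\alpha}{B}\sum_{i\in\mathcal B}\ell'(y_i\,\mathbf u\cdot\mathbf w_i)\,y_i\,\mathbf w_i.\end{aligned}\tag{1}$$
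> Return the total change in each $\mathbf w_i$.

> **Protocol 2** (London's attack). Call the client $T$ times, with $R=1$ and every $\mathbf w_i=\mathbf 0$. Output as $\hat{\mathbf u}$ the sum of all returned vectors, divided by $\alpha\,\ell'(0)$.

London also divides by the number of sampled items, which changes no prediction. Each disliked draw contributes $\mathbf u$ to the estimate and each liked draw contributes $-\mathbf u$, so the attack succeeds when dislikes are in the majority.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. Against Protocol 1, the attack has error zero with probability at least $1-\delta$ whenever*

$$T\ge\frac{2\ln(1/\delta)}{B\gamma^2}.$$

This is Theorem 1 of [9].

### 3.2 Noisy Updates

Now let the client add a noise vector $\boldsymbol\xi$ to every nonzero vector it returns. The noise vectors are i.i.d., are independent of the batches, and satisfy

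$$\mathbb E e^{\boldsymbol\xi\cdot\mathbf x}\le e^{\sigma^2\|\mathbf x\|^2/2}\qquad\text{for all }\mathbf x\in\mathbb R^k,\tag{2}$$

for some $\sigma>0$. Gaussian noise $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ satisfies (2) with equality. The condition also covers the sub-Gaussian extension mentioned in [9].

Every estimate has error at most $1$, so fix $\epsilon\in[0,1)$. Let $\tau$ be the largest number such that at most $\epsilon I$ items have $|\mathbf u\cdot\mathbf v_i|<\tau$. London defines this threshold with a non-strict inequality, for which "largest" must be read as a supremum. Our $\tau$ is at least every threshold admissible there. If $\tau=0$, the bounds in [9] make no finite claim, so we assume $\tau>0$. Set

$$M\triangleq\max_i\|\mathbf v_i\|,\qquad \rho\triangleq\frac{\sigma M}{\alpha\,|\ell'(0)|\,\tau}.$$

Thus $\rho$ bounds the noise-to-signal ratio of one returned vector on any item whose margin is at least $\tau$.

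**Theorem 2** (Main theorem). *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$ and $\beta\in(0,\gamma)$. Against Protocol 1 with noisy updates, the attack has error at most $\epsilon$ with probability at least $1-\delta$ whenever*

$$T\ge\max\left\{\frac{2\ln(1/\delta)}{B(\gamma-\beta)^2},\ \frac{2\rho^2\ln(I/\delta)}{B\beta^2}\right\}.$$

Theorem 2 of [9] has $\ln(2/\delta)$ and $\ln(4I/\delta)$ in place of these two logarithms, so it follows immediately.

The proof establishes that, with $n=TB$ and any $0<\lambda\le\mu$,

$$\Pr\{\text{error}>\epsilon\}\le e^{n(\lambda^2/2-\gamma\lambda)}\left(Ie^{n\rho^2\mu^2/2}\right)^{\lambda/\mu}.\tag{3}$$

The first factor comes from the labels and the second from the noise. The parameter $\beta$ plays no part in deriving (3). It serves only to choose $\lambda$ and $\mu$.

### 3.3 Full Epochs

In the last protocol, the server specifies a number of epochs. In each epoch, the client splits $\mathcal S$ into disjoint batches of size $B$ and applies (1) to each in turn. It then returns noisy updates as above. The attack is unchanged, except that it requests one epoch per interaction. The label sum is now deterministic.

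**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. Against the full-epoch protocol, the attack has error at most $\epsilon$ with probability at least $1-\delta$ whenever*

$$T\ge\frac{2\rho^2\ln(I/\delta)}{N\gamma^2}.$$

This implies Theorem 3 of [9], which has $\ln(2I/\delta)$.

## 4 Discussion and Future Work

Treating the labels and the noise together can save more than the constants inside the logarithms. Taking $\lambda=\mu=\gamma/(1+\rho^2)$ in (3) shows that

$$T\ge\frac{2(1+\rho^2)\ln(I/\delta)}{B\gamma^2}$$

interactions also suffice. With its best $\beta$, the bound in [9] asks for

$$T\ge\frac{2\left(\sqrt{\ln(2/\delta)}+\rho\sqrt{\ln(4I/\delta)}\right)^2}{B\gamma^2}.$$

As $\delta\to0$ with the other parameters fixed, the ratio of the second bound to the first tends to $(1+\rho)^2/(1+\rho^2)$, which is $2$ at $\rho=1$.

All of these bounds concern one non-adaptive attack. We leave open how much a server can gain by choosing its item vectors adaptively.

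## A Deferred Proofs

### A.1 Proof of Theorem 1

When the item vectors in a batch are zero, (1) leaves $\mathbf u$ fixed and changes each of them by $-\alpha\ell'(0)y_i\mathbf u$. Hence $\hat{\mathbf u}=-Y\mathbf u$, where $Y$ is the sum of the $n=TB$ sampled labels.

Draw each batch one item at a time, and let $X_j$ indicate that the $j$th draw overall is liked, so that $Y=\sum_j(2X_j-1)$. Given that $r$ specified draws of a batch are liked, any other draw of that batch is liked with probability $(pN-r)/(N-r)\le p$. Since batches are independent, $\mathbb E\prod_{j\in A}X_j\le p^{|A|}$ for every $A\subseteq\{1,\dots,n\}$. For $\lambda\ge0$, the product below expands with nonnegative coefficients, so

$$\mathbb E e^{\lambda Y}=e^{-\lambda n}\,\mathbb E\prod_{j=1}^n\left(1+(e^{2\lambda}-1)X_j\right)\le\left(pe^\lambda+(1-p)e^{-\lambda}\right)^n\le e^{n(\lambda^2/2-\gamma\lambda)}.\tag{4}$$

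The last step holds because $f(\lambda)=\ln(pe^\lambda+(1-p)e^{-\lambda})$ has $f(0)=0$, $f'(0)=-\gamma$ and $f''=1-(f')^2\le1$.

The error is zero when $Y<0$, and Markov's inequality gives $\Pr\{Y\ge0\}\le\mathbb E e^{\gamma Y}\le e^{-n\gamma^2/2}\le\delta$. ∎

### A.2 Proof of Theorem 2

Let $G=\{i:|\mathbf u\cdot\mathbf v_i|\ge\tau\}$, which omits at most $\epsilon I<I$ items. In particular $\mathbf u\ne\mathbf 0$, so each of the $n$ draws receives a noise vector $\boldsymbol\xi_j$. For $i\in G$,

$$\frac{\hat{\mathbf u}\cdot\mathbf v_i}{\mathbf u\cdot\mathbf v_i}=-(Y+Z_i),\qquad\text{where}\quad Z_i\triangleq-\sum_{j=1}^n\frac{\boldsymbol\xi_j\cdot\mathbf v_i}{\alpha\,\ell'(0)\,\mathbf u\cdot\mathbf v_i}.$$

The error can therefore exceed $\epsilon$ only if $Y+Z\ge0$, where $Z\triangleq\max_{i\in G}Z_i$. By (2),

$$\mathbb E e^{\mu Z}\le\sum_{i\in G}\mathbb E e^{\mu Z_i}\le Ie^{n\rho^2\mu^2/2}.$$

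For $0<\lambda\le\mu$, Markov's inequality, the independence of $Y$ and $Z$, and Jensen's inequality for $x\mapsto x^{\lambda/\mu}$ give

$$\Pr\{Y+Z\ge0\}\le\mathbb E e^{\lambda Y}\,\mathbb E e^{\lambda Z}\le\mathbb E e^{\lambda Y}\cdot\left(Ie^{n\rho^2\mu^2/2}\right)^{\lambda/\mu}.\tag{5}$$

Together with (4), this proves (3).

Put $\eta=\gamma-\beta$, $\mu=\beta/\rho^2$ and $\lambda=\min\{\eta,\mu\}$. The hypothesis on $T$ says that $e^{-n\eta^2/2}\le\delta$ and $Ie^{-n\beta\mu/2}\le\delta$. Since $\eta-\lambda/2\ge\eta/2$, the right side of (3) is

$$e^{-n\lambda(\eta-\lambda/2)}\left(Ie^{-n\beta\mu/2}\right)^{\lambda/\mu}\le\delta^{\lambda/\eta}\,\delta^{\lambda/\mu}\le\delta,$$

because one of the two positive exponents equals $1$. ∎

### A.3 Proof of Theorem 3

In one epoch, each item of $\mathcal S$ is visited exactly once, while its vector is still zero. So $\mathbf u$ again stays fixed, and (5) holds with $n=TN$ and $Y=-\gamma n$. Taking $\lambda=\mu=\gamma/\rho^2$ bounds the failure probability by $Ie^{-n\gamma^2/(2\rho^2)}\le\delta$. ∎
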